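# How Hard Can Synthetic Data Be to Unmask? Limits of Low-Rank Generators in Federated Masked Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMAGE refines a federated masked model on samples from client generators. Its theory assumes a latent dimension at least as large as the semantic dimension. We ask how far this requirement can be lowered if the synthetic masked task must remain as hard as the real one.

Consider $n$ coordinates with variances at most one and covariance of rank at most $c$, each masked independently with probability $p$. We prove that the optimal squared error per masked coordinate is at most $\max_{1\le r\le n/c}(c/n)\,rp^{r-1}$. A generator that merely copies its latent variables attains this bound whenever the maximizing $r$ is an integer, and always attains 94% of it. For Gaussian generators whose coordinate means and variances are at most one in magnitude, the bound persists asymptotically under a vanishing spectral tail and under pooling of $e^{o(n/\log n)}$ clients.

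In FedMAGE's data model, Gaussian generators that respect the real coordinate scales therefore need almost the full semantic dimension. Yet two latent dimensions can satisfy its consistency assumption exactly. The argument also gives the optimal leading constant $1/e$ for uniform Nyström approximation of matrices with bounded diagonal.

## 1 Introduction

Federated self-supervised learning trains a shared representation on unlabeled data that remain with the clients. FedMAGE (Anonymous, 2027) adds a small generator to each client and lets the server continue masked training on generated samples. Its analysis uses linear-Gaussian generators. It assumes that their latent dimension $c$ is at least the semantic dimension $N$ (Assumption A.3), and that the pooled synthetic second moments approximate the real ones (Assumption A.5).

There are two reasons to hope that much smaller generators would suffice. First, at masking ratio $3/4$ the learner sees only a quarter of each sample, so a quarter of the dimensions might be enough to keep the rest uncertain. Second, the server pools many generators, and their ranks add.

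A minimal test of these hopes is whether the synthetic task is as hard as the real one. If masked synthetic coordinates are much easier to predict, then the server trains on dependencies that the real data lack. This leads to our question:

*How hard can masked reconstruction be on data from low-dimensional generators?*

Our contributions are as follows.

- We bound the masked error of every distribution with covariance rank at most $c$ and coordinate variances at most one. No incoherence or conditioning assumption is needed. The bound is exact in a range of cases and within a factor $1.062$ in all cases.
- We extend it to noisy Gaussian generators and their mixtures. We deduce that, at the real coordinate scales, the requirement $c\ge N$ can be lowered by only $o(N)$ without making the task easier.
- We construct examples showing that second-moment consistency misses this obstruction, and that nonlinear generators or exponentially many clients can evade it.

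## 2 Related Work

### 2.1 Federated and Masked Representation Learning

Chen et al. (2026) analyze distributed masked modeling under heterogeneous data, and FedMAGE adds generation to that setting. Medina Moreira et al. (2026) study feature recovery by masked autoencoders. These works ask what a learner recovers from a specified distribution. We instead optimize over the distribution and allow any predictor.

### 2.2 Uniform Sampling of Low-Rank Matrices

For Gaussian data, masked error is a rescaled trace error of uniform Nyström approximation. Belabbas & Wolfe (2009) bound that error without using rank. The counting argument of Cohen et al. (2015) gives error at most $c/((1-p)n)$ per masked coordinate, which is vacuous once $c\ge(1-p)n$. When all variances are one and all nonzero eigenvalues are equal, the bound $p^{n/c-1}$ follows from the matrix Laplace transform inequality of Tropp (2012). Our contribution is to handle arbitrary spectra. Frame theory mostly studies the opposite extreme, in which erased coordinates are easiest to recover (Haikin et al., 2021).

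The closest sharp result is the missing-mass bound of Berend & Kontorovich (2012). After $B$ draws from a distribution on $c$ atoms, the expected unseen mass is at most $e^{-B/c}$ for $B\le c$, and at most $c/(eB)$ otherwise. This corresponds to vectors that are pairwise equal or orthogonal. We show that arbitrary vectors obey the same bounds.

Our one-step trace estimate is familiar from adaptive column sampling and randomly pivoted Cholesky (Deshpande et al., 2006; Chen et al., 2025). So is the idea of trading one leading eigenvalue for a larger tail. The new step is to track the remaining trace and the remaining dimension together.

## 3 Theoretical Analysis of Low-Rank Generation

### 3.1 Problem Setup

**Masked Error.** Let $x\in\mathbb R^n$ be square-integrable. Fix $p\in(0,1)$, and write $q=1-p$ and $t=\ln(1/p)$. The visible set $S$ contains each index independently with probability $q$. Define

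$$\mathcal E_p(x)=\frac1n\sum_{i=1}^n\mathbb E\big(x_i-\mathbb E[x_i\mid S,x_{S\setminus i}]\big)^2 .$$

Then $pn\,\mathcal E_p(x)$ is the smallest masked reconstruction loss of any predictor that sees the mask and the visible coordinates.

**Generators.** A linear generator outputs $b+Vz$ with $z\in\mathbb R^c$, so its covariance has rank at most $c$. A *copy generator* draws $z\sim\mathcal N(0,I_c)$, writes $z_j$ into a block of $r_j$ coordinates, and sets any remaining coordinates to zero. A masked coordinate in a block is uncertain exactly when all its copies are masked. Hence

$$\mathcal E_p=\frac1n\sum_j r_jp^{r_j-1}. \tag{1}$$

We write $\operatorname{tail}_c(\Sigma)$ for the sum of all but the $c$ largest eigenvalues of $\Sigma$.

**The Limiting Curve.** For $0<\gamma\le1$, let

$$\Phi_p(\gamma)=\max_{1\le r\le1/\gamma}\gamma\,rp^{r-1}=\begin{cases}\gamma,& p\le 1/e,\\ p^{1/\gamma-1},& p>1/e,\ \gamma\ge t,\\ \gamma/(ept),& p>1/e,\ \gamma\le t.\end{cases}$$

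The maximum is over real $r$ and occurs at $r_*=\min\{1/\gamma,\max\{1,1/t\}\}$.

### 3.2 Latent Dimension Limits the Difficulty of the Masked Task

**Theorem 3.1. (Largest Masked Error at a Given Rank).** *Let $1\le c\le n$ and $\gamma=c/n$.*

1. *If $x$ has coordinate variances at most one and covariance of rank at most $c$, then $\mathcal E_p(x)\le\Phi_p(\gamma)$.*
2. *Some copy generator with $c$ latent variables has $\mathcal E_p\ge\frac{e\ln2}{2}\Phi_p(\gamma)>0.94\,\Phi_p(\gamma)$. If $r_*$ is an integer, some copy generator has $\mathcal E_p=\Phi_p(\gamma)$. This includes all $p\le1/e$.*
3. *If $r=n/c$ is an integer and $rt<1$, equality in part 1 forces the centered coordinates to be signed copies of $c$ uncorrelated unit-variance variables, with $r$ copies of each.*

**Proof Sketch.** Reveal each coordinate at rate one. Let $a$ be the unexplained variance and $m$ the number of unseen latent dimensions. At least $a$ coordinates are still uncertain, so $m$ falls at rate at least $a$. The unexplained variance lies in $m$ dimensions, so $a$ falls at rate at least $a^2/m$. Equal-block copy generators make both inequalities equalities. A time-dependent combination of $a$ and $m$ turns them into the bound. Full proofs are in Appendix A.2.

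The next result allows decoder noise and a pool of clients. It covers any selection of generators and any allocation of the synthetic budget among them.

**Theorem 3.2. (Noise and Pooling).** *Let $n\ge2$ and $1\le c\le n$. Let $x$ be any mixture of $K$ Gaussians $\mathcal N(b_k,\Sigma_k)$ with $|b_{k,i}|\le1$, $(\Sigma_k)_{ii}\le1$ and $\operatorname{tail}_c(\Sigma_k)\le\delta n$ for all $k,i$. Then*

$$\mathcal E_p(x)\le\Phi_p(c/n)+20\,\delta^{4/5}+20\sqrt{\frac{\ln K\,\ln n}{qn}}.$$

Now consider the dominant classes of FedMAGE's data model, with $N\ge2$ equally weighted clients and $\tau\ge2$. Client $i$ draws

$$x=\pm e_i-\tau\sum_{k\in[N]\setminus i}\zeta_ke_k+\mu\xi,$$

where the sign is uniform, the $\zeta_k$ are Bernoulli$(1/2)$, and $\xi$ is standard Gaussian, all independent. Put $v=\tau^2/4+\mu^2$. On every client, each of the $N$ semantic coordinates has variance and squared mean at most $v$.

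**Corollary 3.3. (Necessary Latent Dimension).** *The real data have optimal error at least $(1-1/N)v$ per masked semantic coordinate. Take a pool of at most $N$ linear-Gaussian generators of latent dimension $c\le N$, whose semantic coordinates have variance and squared mean at most $\rho v$. Its corresponding error is at most*

$$\rho v\Big(\Phi_p(c/N)+\frac{20\ln N}{\sqrt{qN}}\Big).$$

*For fixed $p$, matching the real error up to $o(v)$ therefore requires $c=(1-o(1))N$ if $\rho=1$, and $c=\Omega(N)$ for every fixed $\rho$.*

The case $\rho=2$ covers generators without a bias term that reproduce the real coordinate second moments.

### 3.3 Other Sampling Schemes and Arbitrary Spectra

**Theorem 3.4. (Extensions).**

1. *Let $x$ be as in Theorem 3.1(1), with $n=rc$ for an integer $r$. Reveal a uniform set of exactly $k\le n-r$ coordinates, where $\sum_{j=0}^{k-1}r/(n-j-r)\le1$. The largest possible error per masked coordinate is exactly $\binom{n-r}{k}/\binom{n-1}{k}$.*
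2. *Let $y,y_1,\dots,y_B$ be i.i.d. in the unit ball of $\mathbb R^c$, with $B\ge1$. The largest possible value of $\mathbb E\operatorname{dist}^2(y,\operatorname{span}\{y_1,\dots,y_B\})$ is exactly $cw(1-w)^B$, where $w=1/\max\{c,B+1\}$.*
3. *Let $\Sigma\succeq0$ have diagonal entries at most one, and let $\widehat\Sigma=\Sigma_{:,S}\Sigma_{S,S}^{\dagger}\Sigma_{S,:}$, with $S$ as in Section 3.1. For every integer $c\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathbb E\operatorname{tr}(\Sigma-\widehat\Sigma)\le\Big(\frac1e+2\varepsilon\Big)\frac ct+\frac6{\sqrt\varepsilon}\operatorname{tail}_c(\Sigma).$$

Part 2 gives the exact worst-case energy that the span of $B$ synthetic samples fails to represent. In part 3, the constant $1/e$ is optimal: if $1/t$ is an integer, $c$ blocks of $1/t$ copies have zero tail and expected trace error $c/(et)$.

## 4 Examples at the Boundary

### 4.1 Consistent Second Moments with a Trivial Masked Task

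In FedMAGE's model, the pooled semantic second moment is $S_dI+\psi_d\mathbf 1\mathbf 1^\top$, where $S_d=v+1/N$ and $\psi_d=(N-2)\tau^2/(4N)$. Let $N$ be a power of two, and let $h_1,\dots,h_N$ be the rows of a Hadamard matrix. Give client $k$ the generator

$$\tilde x=\sqrt{S_d}\,z_1h_k+\sqrt{\psi_d}\,z_2\mathbf 1,\qquad z\sim\mathcal N(0,I_2).$$

Since $\frac1N\sum_kh_kh_k^\top=I$, the pool satisfies Assumption A.5 with zero error. Each coordinate has variance $S_d+\psi_d\le2v$. Corollary 3.3 with $c=2$ then gives synthetic masked error $o(v)$, while the real error is at least $(1-1/N)v$.

### 4.2 Escaping the Bound

Fix a small $\varepsilon>0$. Hoeffding's inequality gives $|S|\le(q+\varepsilon)n$ except with probability $e^{-2\varepsilon^2n}$. Both constructions below use standard ideas from limited independence (Joffe, 1974).

**Exponentially Many Clients.** Let $\ell=\lceil(q+2\varepsilon)n\rceil$ and choose $a_1,\dots,a_n\in\mathbb F_2^\ell$. A uniform client $u\in\mathbb F_2^\ell$ outputs $x_i=(-1)^{\langle a_i,u\rangle}z$ with $z\sim\mathcal N(0,1)$. If $a_i$ lies outside the span of the other visible $a_j$, then $x_i$ has conditional mean zero. Averaging over uniformly random $a_i$ shows that some choice has

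$$\mathcal E_p\ge1-e^{-2\varepsilon^2n}-2^{-\varepsilon n}.$$

Thus $e^{O(n)}$ rank-one generators evade the bound, whereas $e^{o(n/\log n)}$ cannot.

**Nonlinear Generators.** Let $c=\lceil(q+\varepsilon)n\rceil+1\le n$, and let $F$ be the standard normal distribution function. For $z\sim\mathcal N(0,I_c)$, set

$$x_i=F^{-1}\Big(\sum_{j=1}^c i^{\,j-1}F(z_j)\bmod1\Big).$$

Any $c$ rows of the Vandermonde matrix define a surjective endomorphism of the torus, which preserves the uniform measure. Any $c$ coordinates are therefore independent standard Gaussians, and $\mathcal E_p\ge1-e^{-2\varepsilon^2n}$.

At $p=3/4$, roughly a quarter of the dimensions thus allows error near $1$. A linear generator with $c=n/4$ cannot exceed $0.427$.

## 5 Comparison with Earlier Bounds

Table 1 evaluates the bounds at FedMAGE's masking ratio. It includes the bound obtained from FedMAGE's own linear predictor when its width is unrestricted. For unit variances, that predictor has loss $\sum_j ps_j/(p+qs_j)$, where the $s_j$ are the covariance eigenvalues. Concavity then gives $\mathcal E_p\le1/(p+qn/c)$.

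**Table 1: Error per masked coordinate at $p=3/4$.**

| $c/n$ | $1/2$ | $1/3$ | $1/4$ | $1/16$ |
|---|---|---|---|---|
| Counting bound, capped at 1 | 1 | 1 | 1 | 0.250 |
| Linear predictor bound | 0.800 | 0.667 | 0.571 | 0.211 |
| **Theorem 3.1** | **0.750** | **0.563** | **0.426** | **0.107** |
| Attained by copying | 0.750 | 0.563 | 0.422 | 0.105 |

## 6 Conclusion

Among linear generators with coordinate variances at most one, copying latent variables produces the hardest masked task, up to a factor $1.062$. For Gaussian generators at the same scale, vanishing noise and polynomially many clients do not change this limit. In FedMAGE's model, reproducing the difficulty of the real task at the real coordinate scales needs almost the full semantic dimension.

## A Appendix

### A.1 Discussions

**Scope.** Our results concern optimal masked reconstruction error. They do not bound downstream accuracy, and they do not contradict FedMAGE's representability theorem, whose learner is linear. The variance bound is needed: without it, a generator can put all its variance into $c$ independent coordinates.

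**What Remains Open.** We do not determine the exact maximum when $r_*$ is not an integer. Copying is not always optimal there. For $n=3$, $c=2$ and $p=3/4$, three unit vectors at $120^\circ$ give error $27/32$, while copying gives $5/6$. We also do not claim that the tail terms are optimal.

### A.2 Theory Results

**Preliminaries.** Write $x_i=\mathbb Ex_i+\langle f_i,z\rangle$, where $z$ is centered with identity covariance and $\|f_i\|\le1$. If the rank is at most $c$, pad with zeros so that $f_i\in\mathbb R^c$. Let $Q_S$ project onto $\{f_i:i\in S\}^\perp$. Since $x_S$ determines $(I-Q_S)z$, coordinate $i$ can be predicted with error $\|Q_Sf_i\|^2$. This vanishes for $i\in S$, so

$$pn\,\mathcal E_p(x)\le\mathbb E\sum_i\|Q_Sf_i\|^2=\mathbb E\operatorname{tr}(\Sigma-\widehat\Sigma), \tag{2}$$

where $\Sigma$ is the covariance of $x$. Coupling the masks shows that $\mathcal E_p$ is nondecreasing in $p$.

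Let $S_s$ contain each index independently with probability $1-e^{-s}$, so that $S_t$ has the law of $S$. For every set function $H$,

$$\frac{d}{ds}\mathbb EH(S_s)=\mathbb E\sum_i\big[H(S_s\cup i)-H(S_s)\big]. \tag{3}$$

For $0\le\lambda\le1/t$, define

$$\alpha(u)=(1-\lambda u)e^{-\lambda u},\qquad\beta(u)=\lambda^2ue^{-\lambda u}.$$

These weights are nonnegative on $[0,t]$ and satisfy

$$\alpha'=-(2\lambda\alpha+\beta),\qquad\beta'=\lambda^2\alpha,\qquad\alpha(0)=1,\quad\beta(0)=0. \tag{4}$$

**Lemma A.1. (Revealing One Vector).** *Let $\nu$ be a finite measure on the unit ball of a Euclidean space. For a subspace $U$ with projector $Q$, put*

$$R=\int Qff^\top Q\,d\nu(f),\qquad a(U)=\operatorname{tr}R,\qquad m(U)=\dim U,\qquad U_f=U\cap f^\perp.$$

*Then, for every real $\lambda$,*

$$\int[m(U)-m(U_f)]\,d\nu\ge a(U), \tag{5}$$

$$\int[a(U)-a(U_f)]\,d\nu\ge\operatorname{tr}R^2\ge2\lambda a(U)-\lambda^2m(U). \tag{6}$$

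*Proof.* Let $P_f$ project onto the span of $Qf$. The projector onto $U_f$ is $Q-P_f$, and $P_f\succeq Qff^\top Q$ because $\|Qf\|\le1$. The two integrands are $\operatorname{tr}P_f$ and $\operatorname{tr}(RP_f)$. Integrating gives (5) and the first inequality in (6). The second is $\operatorname{tr}(R-\lambda Q)^2\ge0$. ∎

**Theorem A.2. (Corresponding to Theorem 3.1).** *All three parts of Theorem 3.1 hold.*

*Proof.* **Part I: Upper bound.** Since $\Phi_p=\Phi_{1/e}$ for $p\le1/e$, monotonicity lets us assume $p\ge1/e$. Take $\lambda=r_*=\min\{n/c,1/t\}$ and $\nu=\sum_i\delta_{f_i}$. Let $\bar a(s)$ and $\bar m(s)$ be the expectations of $a$ and $m$ at the range of $Q_{S_s}$. By (3) and Lemma A.1,

$$\bar m'\le-\bar a,\qquad\bar a'\le-2\lambda\bar a+\lambda^2\bar m.$$

Set $G(s)=\alpha(t-s)\bar a(s)+\beta(t-s)\bar m(s)$. By (4),

$$G'=\alpha\,(\bar a'+2\lambda\bar a-\lambda^2\bar m)+\beta\,(\bar m'+\bar a)\le0.$$

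Since $\bar a(0)\le n$ and $\bar m(0)=c$,

$$\bar a(t)=G(t)\le G(0)\le\alpha(t)n+\beta(t)c=c\lambda p^\lambda. \tag{7}$$

The last equality holds for both $\lambda=n/c$ and $\lambda=1/t$. Dividing by $pn$ and using (2) proves part 1.

**Part II: Copy generators.** Write $r_*=j+s$ with $j$ an integer and $0\le s<1$. If $s=0$, use $c$ blocks of size $j$ in (1).

Otherwise use $\ell$ blocks of size $j+1$ and $c-\ell$ blocks of size $j$, where $0\le\ell\le L=\min\{c,n-jc\}$. The error is affine in $\ell$, and $sc\le L$. One of the endpoints $\ell=0,L$ therefore has error at least

$$\gamma\big[(1-s)jp^{j-1}+s(j+1)p^j\big]\ge\gamma\,j^{1-s}(j+1)^sp^{r_*-1}=\Phi_p(\gamma)\frac{(1+1/j)^s}{1+s/j},$$

by the weighted AM–GM inequality. The function $(1+y)^s/(1+sy)$ is nonincreasing for $y\ge0$. The last factor is thus at least $2^s/(1+s)\ge(e\ln2)/2$.

**Part III: Equality.** If $rt<1$, then $\alpha$ and $\beta$ are positive on $(0,t]$. Equality in (7) forces all $\|f_i\|=1$. Every visible set has positive probability, so it also forces equality in (5) and (6) at every visible set.

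At the set $\{j\}$, equality in (5) gives $\|Q_{\{j\}}f_i\|\in\{0,1\}$. Any two vectors are therefore orthogonal or equal up to sign. At the empty set, equality in (6) gives $\sum_if_if_i^\top=rI_c$. Hence there are $c$ classes, each of size $r$. ∎

**Lemma A.3. (Spectral Tails).** *Let $\Sigma\succeq0$ have diagonal entries at most one, and let $0\le\lambda<1/t$. Then, for every $c$,*

$$\mathbb E\operatorname{tr}(\Sigma-\widehat\Sigma)\le\alpha(t)\operatorname{tr}\Sigma+\beta(t)c+5(1-\lambda t)^{-1/4}\operatorname{tail}_c(\Sigma).$$

*Proof.* Define a third weight by

$$\kappa(0)=0,\qquad\kappa'=2\lambda\alpha+\beta+\Big(2\lambda+\frac\beta{4\alpha}\Big)\kappa .$$

Since $\beta/(4\alpha)\le\lambda/(4(1-\lambda u))$, variation of constants gives

$$0\le\kappa(t)\le(1-\lambda t)^{-1/4}\int_0^{\lambda t}(2-y)e^{-y}e^{2(\lambda t-y)}\,dy\le\frac{2e^2}3(1-\lambda t)^{-1/4},$$

and $2e^2/3<5$. We use the potential

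$$\Psi_u(R)=\alpha(u)\operatorname{tr}R+\min_{m\ge0}\big[\beta(u)m+\kappa(u)\operatorname{tail}_m(R)\big].$$

**One step.** Fix $u$ and a visible set $S$. Let $g_i=Q_Sf_i$ and $R=R_S=\sum_ig_ig_i^\top$. Choose a minimizing $m$. Let $\mathcal H$ be a leading $m$-dimensional eigenspace of $R$, with eigenvalues $\theta_1,\dots,\theta_m$. Put $a=\operatorname{tr}R$ and $T=\operatorname{tail}_m(R)$.

Split $g_i=h_i+o_i$ with $h_i\in\mathcal H$ and $o_i\perp\mathcal H$. Revealing $i$ replaces $R$ by its compression $R'$ to $g_i^\perp$. No eigenvalue increases, so neither term of $\Psi_u$ increases.

Suppose $h_i\ne0$, and put

$$y_i=\frac{h_i^\top Rh_i}{\|h_i\|^2},\qquad\eta_i=\frac{\|o_i\|^2}{\|g_i\|^2}.$$

Because $\mathcal H$ is invariant under $R$,

$$a-\operatorname{tr}R'=\frac{g_i^\top Rg_i}{\|g_i\|^2}\ge(1-\eta_i)y_i\ge\|h_i\|^2y_i.$$

The subspace $\mathcal H\cap h_i^\perp$ has dimension $m-1$ and is orthogonal to $g_i$. The trace of $R'$ on it is therefore $a-T-y_i$, which gives

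$$\operatorname{tail}_{m-1}(R')\le T+\eta_iy_i.$$

So the minimum in $\Psi_u$ falls by at least $(\beta-\kappa\eta_iy_i)_+$. Multiply this by $\|h_i\|^2\le1$ and use $\|h_i\|^2\eta_i\le\|o_i\|^2$. The total decrease $D_i=\Psi_u(R)-\Psi_u(R')$ then satisfies

$$D_i\ge\|h_i\|^2(\alpha y_i+\beta)-\min\{\beta\|h_i\|^2,\ \kappa\|o_i\|^2y_i\}.$$

Let $y_i^+=(y_i-2\lambda)_+$. The minimum on the right is at most

$$2\lambda\kappa\|o_i\|^2+\sqrt{\beta\kappa\|h_i\|^2\|o_i\|^2y_i^+}\le\alpha\|h_i\|^2y_i^++\Big(2\lambda+\frac\beta{4\alpha}\Big)\kappa\|o_i\|^2.$$

Consequently,

$$D_i\ge\|h_i\|^2\big(\alpha\min\{y_i,2\lambda\}+\beta\big)-\Big(2\lambda+\frac\beta{4\alpha}\Big)\kappa\|o_i\|^2.$$

This also holds when $h_i=0$, with $y_i=0$, since $D_i\ge0$.

**Summation.** Apply Jensen's inequality to the concave function $\min\{\cdot,2\lambda\}$ in the eigenbasis of $R$. This gives

$$\sum_i\|h_i\|^2\min\{y_i,2\lambda\}\ge\sum_{j\le m}\theta_j\min\{\theta_j,2\lambda\}\ge2\lambda(a-T)-\lambda^2m.$$

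Also $\sum_i\|h_i\|^2=a-T$ and $\sum_i\|o_i\|^2=T$. By (4) and the definition of $\kappa$,

$$\sum_iD_i\ge-\alpha'a-\beta'm-\kappa'T. \tag{8}$$

For fixed $R$, the right derivative of $s\mapsto\Psi_{t-s}(R)$ is at most the right side of (8), because the current $m$ remains admissible. By (3), the Lipschitz function $s\mapsto\mathbb E\Psi_{t-s}(R_{S_s})$ is therefore nonincreasing.

Its final value is $\mathbb E\operatorname{tr}(\Sigma-\widehat\Sigma)$. Since $R_\emptyset$ and $\Sigma$ have the same nonzero eigenvalues, choosing $m=c$ bounds its initial value as claimed. ∎

**Theorem A.4. (Corresponding to Theorem 3.2 and Corollary 3.3).** *Both statements hold.*

*Proof.* **Part I: One generator.** We may assume $p\ge1/e$ and $0<\delta\le1$, since $\delta=0$ is Theorem 3.1. For $0\le\lambda\le r_*$,

$$-\partial_\lambda\big[\alpha(t)n+\beta(t)c\big]=te^{-\lambda t}(2-\lambda t)(n-\lambda c)\le2tn.$$

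Take $\lambda=(1-\varepsilon)r_*$ with $\varepsilon=\delta^{4/5}$. As $r_*t\le1$, we have $1-\lambda t\ge\varepsilon$. Lemma A.3, (2) and (7) give

$$\mathcal E_p\le\Phi_p(c/n)+e\,(2\varepsilon+5\varepsilon^{-1/4}\delta)\le\Phi_p(c/n)+20\delta^{4/5}. \tag{9}$$

**Part II: Mixtures.** Let $K\ge2$, and let $J$ be the component index. Set

$$L=1+\sqrt{2\ln n},\qquad\eta=L\sqrt{\frac{2\ln K}{qn}}.$$

We show that hiding $J$ adds at most $4\eta+4/n$ to (9). Since $\mathcal E_p\le2$, we may assume $\eta\le1/2$.

As a function of the visible probability, the mutual information $I(J;x_S\mid S)$ takes values in $[0,\ln K]$. Its derivative is $\sum_iI_i$, where $I_i=I(J;x_i\mid S,x_{S\setminus i})$. Some $q'\in[(1-\eta)q,q]$ therefore has

$$\sum_iI_i\le\frac{\ln K}{\eta q}.$$

We work at $p'=1-q'$, using $\mathcal E_p\le\mathcal E_{p'}$. The operator

$$\Delta_i=\mathbb E[\,\cdot\mid S,x_{S\setminus i},J]-\mathbb E[\,\cdot\mid S,x_{S\setminus i}]$$

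is an orthogonal projection in $L^2$. Hiding $J$ increases the error on coordinate $i$ by exactly $\mathbb E(\Delta_ix_i)^2$.

Let $\bar x_i$ be $x_i$ clipped to $[-L,L]$. For a standard Gaussian $g$,

$$\mathbb E(x_i-\bar x_i)^2\le\mathbb E\big(|g|-\sqrt{2\ln n}\big)_+^2\le\frac2n.$$

Pinsker's inequality gives $\mathbb E(\Delta_i\bar x_i)^2\le2L^2I_i$. Hence

$$\frac1n\sum_i\mathbb E(\Delta_ix_i)^2\le\frac{4L^2\ln K}{\eta qn}+\frac4n=2\eta+\frac4n.$$

It remains to compare $\Phi_{p'}$ with $\Phi_p$. The curve does not depend on $p$ for $p\le1/e$. For $p\ge1/e$ and $1\le r\le1/\gamma$,

$$\partial_p(\gamma rp^{r-1})\le(r-1)p^{r-2}\le\frac1{ep\ln(1/p)}\le\frac1{1-p}.$$

Thus $\Phi_{p'}-\Phi_p\le-\ln(1-\eta)\le2\eta$. Applying (9) to each component at $p'$ gives the total addition $4\eta+4/n$. Finally, $L\le2.62\sqrt{\ln n}$ and $K,n\ge2$ imply

$$4\eta+\frac4n\le20\sqrt{\frac{\ln K\ln n}{qn}}.$$

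**Part III: FedMAGE's model.** Given the client index $i$, each semantic coordinate $k\ne i$ is independent of all other coordinates and has variance $v$. Revealing the client can only lower the error, so the real error is at least $(1-1/N)v$.

For the synthetic data, ignore the nonsemantic coordinates, divide by $\sqrt{\rho v}$, and apply Theorem 3.2 with $n=N$, $K\le N$ and $\delta=0$. The conclusions about $c$ follow because $\Phi_p$ is continuous, $\Phi_p(\gamma)<1$ for $\gamma<1$, and $\Phi_p(\gamma)=O_p(\gamma)$. ∎

**Theorem A.5. (Corresponding to Theorem 3.4).** *All three parts of Theorem 3.4 hold.*

*Proof.* **Part I: Sequential sampling.** For sampling without replacement, take $\nu=\sum_i\delta_{f_i}$ and $\omega_j=1/(n-j)$. Already revealed vectors contribute zero in Lemma A.1. For i.i.d. sampling, let $\nu$ be the law of $y$, and take $\omega_j=1$ and $k=B$. In both cases, the expectations after $j$ draws satisfy

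$$\bar a_{j+1}\le(1-2\lambda\omega_j)\bar a_j+\lambda^2\omega_j\bar m_j,\qquad\bar m_{j+1}\le\bar m_j-\omega_j\bar a_j.$$

Assuming $\lambda\omega_l<1$ for all $l<k$, define

$$\pi_j=\prod_{l=j}^{k-1}(1-\lambda\omega_l),\qquad\sigma_j=\sum_{l=j}^{k-1}\frac{\lambda\omega_l}{1-\lambda\omega_l},\qquad\alpha_j=\pi_j(1-\sigma_j),\qquad\beta_j=\lambda\pi_j\sigma_j.$$

Direct substitution gives

$$\alpha_j=(1-2\lambda\omega_j)\alpha_{j+1}-\omega_j\beta_{j+1},\qquad\beta_j=\lambda^2\omega_j\alpha_{j+1}+\beta_{j+1}.$$

If $\sigma_0\le1$, all the weights are nonnegative. Then $\alpha_j\bar a_j+\beta_j\bar m_j$ is nonincreasing, and

$$\bar a_k\le\pi_0\big[(1-\sigma_0)\bar a_0+\sigma_0\lambda c\big].$$

For part 1, take $\lambda=r$. This gives $\bar a_k\le n\binom{n-r}k/\binom nk$. Dividing by $n-k$ gives the claim, and equal blocks of copies attain it.

For part 2, take $\lambda=w$, so that $\sigma_0=Bw/(1-w)\le1$. Either $cw=1\ge\bar a_0$ or $\sigma_0=1$. In both cases $\bar a_B\le cw(1-w)^B$. Equality holds when $y$ equals each basis vector with probability $w$ and is zero otherwise.

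**Part II: Nyström approximation.** Let $T=\operatorname{tail}_c(\Sigma)$. Compression does not increase the tail, so

$$\operatorname{tr}R_S^2\ge\frac{(\operatorname{tr}R_S-T)_+^2}{c}.$$

By (3), (6) and Jensen's inequality, $\bar a'\le-(\bar a-T)_+^2/c$. Hence $\bar a(\varepsilon t)\le T+c/(\varepsilon t)$.

Now condition on $S_{\varepsilon t}$. Apply Lemma A.3 to the residual vectors for the remaining time $t'=(1-\varepsilon)t$, with $\lambda=(1-\varepsilon^2)/t'$. Then $\alpha(t')\le\varepsilon^2$ and $\beta(t')\le1/(et')$, so

$$\bar a(t)\le\varepsilon^2\Big(T+\frac c{\varepsilon t}\Big)+\frac c{e(1-\varepsilon)t}+\frac{5T}{\sqrt\varepsilon}\le\Big(\frac1e+2\varepsilon\Big)\frac ct+\frac{6T}{\sqrt\varepsilon}.$$

This proves part 3. ∎
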